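# Blind Random Search with Noisy Measurements: The Best Possible Almost Sure Rates and Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind random search samples candidate points independently and compares them through loss measurements alone. With noisy measurements it can still be made to converge almost surely. We determine, with exact constants, the fastest convergence that any such method can achieve with $N$ measurements under Gaussian noise of variance $\sigma^2$. In low dimensions, the best almost sure rate is
$$\sigma\sqrt{\frac{2\log\log N}{N}}\;\log\log\log N .$$
This is the law of the iterated logarithm multiplied by a third logarithm. It does not depend on the dimension, the loss, or the sampling distribution, and it is attained without knowledge of any problem parameter. At the critical dimension, the best limiting distribution of the suboptimality gap is a universal Rayleigh law. In high dimensions, it is the Weibull law of noise-free search with $\kappa N$ evaluations, where $\kappa>0$ is the value of an optimal stopping problem. We obtain the exact almost sure rates in these two cases as well.

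## I. Introduction

When a loss can only be measured with noise, blind random search must divide its measurements between new candidates and candidates it has already seen. Averaging and thresholding are the usual tools [1, Chap. 2]. Zhou and Jiang [2] and Zhou and Spall [3] combined them in an almost surely convergent algorithm.

The rates in [3] depend on $\beta=p/\gamma$, where $p$ is the dimension and $\gamma$ is the growth exponent of the loss at its minimizer. Since $k$ iterations cost $N\sim k^2/2$ measurements, those results give an almost sure bound of order $N^{-1/4}\sqrt{\log N}$ for $\beta\le2$, and a Weibull limit at scale $N^{-1/(2\beta)}$ for $\beta>2$. Weibull limits go back to Dórea [4] for exact evaluations, and to Chia and Glynn [5] for equal allocation of noisy ones. This paper asks what the best almost sure rate and the best limit law are when measurements may be allocated in any way.

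The closest results concern bandits with infinitely many arms. For a fixed budget and confidence level, Carpentier and Valko [6] obtained the order $N^{-1/2}$ for $\beta<2$. For $\beta\ge2$ they obtained $N^{-1/\beta}$ up to logarithmic factors and conjectured a lower bound of order $(\log N/N)^{1/\beta}$. The algorithms of [7], [8] need no fixed budget but lose logarithmic factors. None of these works identifies an exact almost sure rate or an optimal limit law.

Gong and Sellke [9], following Grossman and Moshkovitz [10], studied a fixed accuracy and Bernoulli measurements. They found the optimal failure probability $\exp(-(c+o(1))N/\log^2N)$. We borrow two ideas from this work: a rejection boundary that is linear in the logarithm of the sample size, and a lower bound in which promising candidates deteriorate slowly. In our problem the accuracy tends to zero, sufficiently good candidates become rare, the minimum loss is unknown, and one run must succeed at every large budget.

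Section II presents the algorithms. Section III states and proves the results. Section IV applies them to the photovoltaic model of [3], and Section V concludes.

## II. The Algorithms

Let $L$ be a loss on $\Theta\subseteq\mathbb R^p$ with minimum $L^*=L(\theta^*)$. A measurement at $\theta$ is $y=L(\theta)+\epsilon$. Candidates $\theta_1,\theta_2,\ldots$ are i.i.d.

At each step, a *blind algorithm* measures either the next unused candidate or an earlier one, and names a measured candidate as its current estimate. Its choices may depend on all past measurements and on independent randomization, but not on the coordinates of the candidates. The algorithm of [3], started from a sampled point, is an example. We write $\hat\theta_N$ for the estimate after $N$ measurements, and
$$\ell_N=\log\log N,\qquad g_N=\log\log\log N .$$

Both algorithms below start with $\theta_1$ as the estimate and run in epochs. Work unfinished at the end of an epoch is abandoned. Unused measurements are spent at the current estimate and ignored.

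### A. Low dimensions

The subroutine $\mathrm{Tournament}(n,w)$ is a knockout competition. Put $n_k=\lfloor n/(2w)^k\rfloor$, and let $\bar k$ be the first $k\ge1$ with $n_k=0$. A level-$\bar k$ winner is a fresh candidate. To obtain a level-$k$ winner for $k<\bar k$, take $w$ independent level-$(k+1)$ winners, measure each $n_k$ times anew, and keep the one with the smallest average, breaking ties at random. The subroutine returns a level-1 winner and uses $\sum_kw^kn_k\le n$ measurements.

**Algorithm 1.** For $t=2^j$, $j\ge4$, an epoch consists of measurements $t+1,\ldots,2t$. With $\ell=\ell_t$ and $g=g_t$, set
$$b=\lceil t/\ell\rceil,\quad b'=\lceil b/\sqrt g\,\rceil,\quad K=\lceil\ell/g\rceil,\quad \tau=g^{3/4}/\sqrt b,\quad w=1+\lceil g^{1/10}\rceil .$$

1. **Reference level:** Run $\mathrm{Tournament}(b',w)$ and average $b'$ new measurements at its winner. Do this $\lceil\ell\rceil$ times, and let $\hat L$ be a median of the results.
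2. **Current average:** Let $\bar y$ be the average of $Kb$ new measurements at the current estimate.
3. **Search step:** Repeat the following *trial* until the epoch ends.
   - Obtain a challenger from $\mathrm{Tournament}(b,w)$. Measure it anew in blocks of size $b$, and let $Y_k$ be the average of the first $k$ blocks.
   - Reject it at the first $k\le K$ for which
   $$Y_k>\hat L+\tau+h\log k,\qquad h:=\frac{\bar y-\hat L-2\tau}{\log K}.\tag{1}$$
   - If there is no such $k$, accept it as the current estimate and set $\bar y=Y_K$.

At $k=K$, rule (1) is the usual comparison with $\bar y-\tau$.

### B. Critical and high dimensions

An *$m$-rule* is a possibly randomized stopping time $T\in\{1,\ldots,m\}$ for the measurements at one point. The point *passes* if $T=m$. Let $\mathbb P_u$ refer to a point with loss $L^*+u$, and $\mathbb E_F$ to a fresh candidate. Define
$$\kappa_m=\sup_T\frac{\mathbb P_0(T=m)}{\mathbb E_FT},\tag{2}$$
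where the supremum is over $m$-rules. Clearly $\kappa_m\le1$. Truncating a rule shows that $\kappa_m$ is nonincreasing.

Let $t_j=\lceil e^{j/\log j}\rceil$, $j\ge3$. Epoch $j$ consists of measurements $t_j+1,\ldots,t_{j+1}$. Write $t=t_j$, $J=\log t$, and $D=t_{j+1}-t_j\sim t/\ell_t$.

The subroutine $\mathrm{Select}(S,\rho)$ is successive elimination [11] on a finite set $S$, for noise variance $\sigma^2$. In round $i=0,1,\ldots$, it averages $\lceil2\sigma^24^i\log(2|S|J^3)\rceil$ new measurements at each remaining point. It then drops the points whose average exceeds the smallest by more than $2^{1-i}$. After the first round with $2^{-i}\le\rho$, it returns the smallest average and the point attaining it.

**Algorithm 2.** The set $S$ starts empty and is retained between epochs. Steps 1 and 3 are each allowed $\lfloor D/(3J^{1/4})\rfloor$ measurements, and Step 2 gets the rest. If Step 1 or 3 cannot finish within its allowance, the epoch ends without a change of estimate.

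1. **Choice of rule:**
   - If $\beta=2$, put $m=\lceil t/J^8\rceil$ and $A=\ell_m+2g_m$, skipping the epoch if $m<16$. Let $\hat L$ be the average returned by Select on $\lceil t/J^4\rceil$ fresh candidates with accuracy $J^3/\sqrt t$. Use
   $$T=m\wedge\inf\Big\{n\ge1:\sum_{i\le n}(y_i-\hat L)>\sigma\sqrt{2An}\Big\}.\tag{3}$$
   - If $\beta>2$, put $m=\lceil e^{\sqrt J}\rceil$. Average $\lceil t^{1/3}\rceil$ measurements at each of $\lceil t^{1/3}\rceil$ fresh candidates. Treat the empirical law of these averages as the law of a candidate's loss, and their minimum as $L^*$. Choose $T$ within $1/J$ of the supremum (2) for this fitted model.
2. **Screening:** Apply $T$ to fresh candidates in turn, and add those that pass to $S$. If $\beta=2$, screen at most $D/J$ candidates.
3. **Update:** At the end of the epoch, replace the estimate by the point returned by $\mathrm{Select}(S,\rho)$. Here $\rho=\sqrt{J/t}$ if $\beta=2$, and $\rho=J^2/\sqrt t$ if $\beta>2$.

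## III. Optimal Almost Sure Rates and Limit Laws

The *gap* of a point $\theta$ is $L(\theta)-L^*$. Let $\Delta_N$ be the gap of $\hat\theta_N$, let $X_i$ be the gap of $\theta_i$, and let $F$ be the distribution of $X_i$.

**A1** *(Noise).* The noise terms are i.i.d., independent of the candidates, centered and sub-Gaussian, with variance $\sigma^2>0$.

**A2** *(Sampling distribution).* For some $a>0$ and $\beta=p/\gamma>0$, $F(x)\sim ax^\beta$ as $x\downarrow0$. This is A4(ii) of [3].

**A3** *(Regularity).* If $\beta<2$, then $F(x)=ax^\beta[1+O(1/\log(1/x))]$. If $\beta>2$, then $L$ is bounded.

For example, suppose $\Theta$ is compact and $L$ is continuous, with a unique interior minimizer near which it is $C^3$ with positive definite Hessian. If the sampling density is positive and Lipschitz there, then A2 and A3 hold with $\gamma=2$.

In the proofs, $c$ and $C$ are positive constants that may change from line to line, and we take $L^*=0$.

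**Theorem 1 (Low dimensions).** *Suppose A1 and A2 hold with $p<2\gamma$, and put*
$$r_N=\sigma\sqrt{\frac{2\log\log N}{N}}\,\log\log\log N .$$

*(i) Algorithm 1 satisfies $\limsup_{N\to\infty}\Delta_N/r_N\le1$ a.s.*

*(ii) If the noise is Gaussian and A3 holds, every blind algorithm satisfies $\limsup_{N\to\infty}\Delta_N/r_N\ge1$ a.s. This includes algorithms that know $L^*$, $F$, and $\sigma$.*

The third logarithm has a simple informal explanation. Events of probability $e^{-\ell_N}$ recur along a run. A candidate whose mean drifts by $h$ per unit of log sample size costs $h^2/(2\sigma^2)$ in log likelihood per measurement, so drifts of size $h=\sigma\sqrt{2\ell_N/N}$ recur. They accumulate over sample sizes from about $N/\ell_N$ to $N$, a range of logarithmic length $g_N$.

*Proof.* Parts I–IV prove (i), and Parts V–VII prove (ii).

**Part I: The tournament**

We show that, uniformly in $n$,
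$$\mathbb P\big(\mathrm{Tournament}(n,w)\text{ returns a gap above }w^2/\sqrt n\big)\to0\quad\text{as }w\to\infty.\tag{4}$$
Let $G_k$ be the law of the gap of a level-$k$ winner. The density $dG_k/dG_{k+1}$ at $x$ is $w$ times the probability that a contestant with gap $x$ wins, which is nonincreasing in $x$. Hence $dG_k/dF$ is nonincreasing, and so is $G_k(x)/F(x)$. By A2, $F(x)/F(x')\ge c(x/x')^\beta$ for all $0<x<x'$.

Put $x_k=w\sqrt{(2w)^k/n}$. Then $G_{\bar k}(x_{\bar k})\ge F(w)\to1$. If $k<\bar k$ and $G_{k+1}(x_{k+1})\ge1/2$, the preceding facts give $G_{k+1}(x_k/2)\ge cw^{-\beta/2}$.

The winner has gap at most $x_k$ if some contestant has gap at most $x_k/2$ and all $w$ averages have error at most $x_k/4$. Since $n_kx_k^2\ge w^2/2$, Chebyshev's inequality gives
$$1-G_k(x_k)\le\exp(-cw^{1-\beta/2})+32\sigma^2/w .$$
This tends to zero because $\beta<2$. Downward induction and $x_1\le w^2/\sqrt n$ prove (4).

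**Part II: Eventual monotonicity**

An epoch has at most $\ell+1$ trials. Assign in advance $Kb$ noise terms to Step 2 and to the blocks of each possible trial. Call the epoch *accurate* if $|\hat L|\le\tau/4$ and each of these groups has an average of modulus at most $\tau/4$.

Since $w^2/\sqrt{b'}=o(\tau)$, (4) shows that each result in Step 1 has modulus above $\tau/4$ with probability $o(1)$. The median therefore fails with probability at most $2^{\lceil\ell\rceil}o(1)^{\ell/2}\le e^{-2\ell}$ for large $t$. Each group fails with probability at most $2e^{-cKb\tau^2}\le2e^{-c\ell\sqrt g}$.

Thus epoch $j$ is inaccurate with probability $O(j^{-2})$, and a.s. all late epochs are accurate. In an accurate epoch, each acceptance lowers the true loss by at least $\tau/2$. In particular, $\Delta_N$ is eventually nonincreasing.

**Part III: Long rejected trials are improbable**

Fix $\alpha>\alpha_1>1$ and an integer $R\ge4$ with $\alpha_1(1-2/R)>1$. Let $N$ be a large multiple of $R$. There are $O(1)$ epochs meeting $(N/R,N]$. In each of them, $\ell\sim\ell_N$, $\log K\sim g_N$, and $\tau\asymp r_Ng_N^{-1/4}$. Also, $\vartheta:=b\ell_N/N$ is bounded away from $0$ and $\infty$.

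Call a trial *eligible* if it starts in $(N/R,N]$ with $|\hat L|\le\tau/4$ and $\bar y\ge\alpha r_N-\tau/4$. Eligibility is determined by the past. For large $N$, it implies
$$h\ge h_0:=\alpha_1\sigma\sqrt{2\ell_N/N}.$$
The estimates below are conditional on the past and uniform over eligible trials.

By (4), the challenger has gap at most $\tau/4$ with probability $1-o(1)$. Some running noise average exceeds $\tau/2$ with probability at most $\sum_ke^{-ckg^{3/2}}=o(1)$. Outside these exceptions, $Y_k\le3\tau/4\le\hat L+\tau$ for every $k$. Hence
$$\mathbb P(\text{the challenger is rejected or has gap above }\tau/4)=o(1).\tag{5}$$

Rejection at block $k$ implies, by (1),
$$Z_k:=\sum_{i=1}^k(Y_k-Y_i)\ge h_0\log(k^k/k!).$$
The challenger's loss cancels from $Z_k$. If $\bar\epsilon_l$ is the mean noise in block $l$, then
$$Z_k=\sum_{l=1}^ka_l\bar\epsilon_l,\qquad a_l=1-\sum_{i=l}^k\frac1i,\qquad \sum_{l=1}^ka_l^2=k-\sum_{i=1}^k\frac1i\le k .$$
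Apply Chernoff's bound with parameter $bh_0/\sigma^2$. Each noise term receives a coefficient $h_0a_l/\sigma^2=O(r_N)$, and $\log\mathbb Ee^{u\epsilon}\sim\sigma^2u^2/2$ as $u\to0$. Therefore
$$\mathbb P(\text{rejection at block }k)\le\exp\Big(-\alpha_1^2\vartheta\big[2\log(k^k/k!)-(1+o(1))k\big]\Big).$$
Since $\log(k^k/k!)\sim k$, there are constants $k_0$ and $\alpha_2>\alpha_1$ such that this is at most $e^{-\alpha_2\vartheta k}$ for $k_0\le k\le K$ and large $N$.

Put $\lambda=\alpha_1\ell_N/N$. A trial rejected at block $k$ has length at most $(k+1)b$. For any fixed $k_1\ge k_0$, (5) gives
$$\mathbb E[e^{\lambda\cdot\text{length}};\text{ rejection}]\le o(1)+\sum_{k>k_1}e^{\alpha_1\vartheta-(\alpha_2-\alpha_1)\vartheta k}.$$
As $k_1$ is arbitrary, the left side is $o(1)$.

Let $U$ be the total length of the rejected eligible trials. There are $O(\ell_N)$ eligible trials, so successive conditioning gives $\mathbb Ee^{\lambda U}\le e^{o(\ell_N)}$. Thus
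$$\mathbb P\big(U\ge(1-2/R)N\big)\le(\log N)^{-\alpha_1(1-2/R)+o(1)}.\tag{6}$$

**Part IV: The upper bound**

Let $E_N=\{\Delta_N>\alpha r_N\}$. Let $\mathcal A_N$ be the event that all epochs meeting $(N/R,N]$ are accurate. On $\mathcal A_N\cap E_N$, monotonicity makes every trial starting in $(N/R,N]$ eligible.

First, $\mathbb P(E_N)\to0$. Indeed, for large $N$ the first trial of the epoch with $N/4<t\le N/2$ ends within that epoch. On $\mathcal A_N\cap E_N$, it is eligible but does not accept a point with gap at most $\tau/4$. By (5), this has probability $o(1)$.

Next consider $\mathcal A_N\cap E_{N/R}^c\cap E_N$. On this event, the measurements in $(N/R,N]$ not counted by $U$ are as follows.

- There are at most $Cr_N/\tau=O(g_N^{1/4})$ accepted trials, each of length $O(N/g_N)$.
- Steps 1 and 2 use $O(N/\sqrt{g_N})$ measurements.
- Trials cut by the end of an epoch or by an end of the interval use $O(N/g_N)$.

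Their total is $o(N)$, so $U\ge(1-2/R)N$ for large $N$.

Along any sequence $N=MR^i$, the bound (6) is summable. By the Borel–Cantelli lemma and Part II, a.s. there are only finitely many transitions from $E_{N/R}^c$ to $E_N$. Since $\mathbb P(E_N)\to0$, the event $E_N^c$ occurs infinitely often along the sequence a.s. It therefore occurs for all large $i$.

Use all integers $M$ with $M_0\le M<RM_0$. The combined sequence has consecutive ratios at most $1+1/M_0$. Monotonicity gives $\limsup\Delta_N/r_N\le\alpha\sqrt{1+1/M_0}$ a.s. Letting $M_0\to\infty$ and $\alpha\downarrow1$ proves (i).

**Part V: A change of measure**

Now let the noise be Gaussian, rescale so that $\sigma=1$, and fix $0<\alpha<\alpha_1<1$. Write $r,\ell,g$ for $r_N,\ell_N,g_N$, and put
$$x=\alpha r,\quad h=\alpha_1r/g,\quad\delta=N^{-1/2},\quad n_0=Ng^4/\ell,\quad n_1=N/g^3 .$$
Define $d_l=h\log^+(l/n_0)$. Let $\bar d_n$ be the average of $d_1,\ldots,d_n$, and let $V_n=\sum_{l\le n}(d_l-\bar d_n)^2$. For large $N$ and $n\le N$,
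$$0\le d_n\le r,\qquad \bar d_n>x+\delta\ \text{ if }n\ge n_1,\qquad V_n\le(1+o(1))h^2n.\tag{7}$$
The second bound follows from $\bar d_n\ge h[\log(n/n_0)-1]$. For the third, $V_n=0$ if $n\le n_0$. Otherwise, because $d_l$ is an $h$-Lipschitz function of $\log l$, we have $V_n\le h^2\sum_{l\le n}[1+\log(l/n)]^2\sim h^2n$.

Let $\mathbb Q$ be the law of the run when $d_l$ is added to the $l$th measurement of every candidate with gap at most $x$. Let $B$ be an event of the form $\{X_i\le u_i\text{ for all }i\}$, where the caps $u_i\in[3r,\infty]$ are determined by the algorithm's randomization and its first $\lfloor n_0\rfloor$ measurements. No drift occurs during those measurements, so $\mathbb Q(B)=\mathbb P(B)$. We will prove, uniformly in $B$,
$$\mathbb P(B,\ \Delta_N>x)\ge(\mathbb P(B)-o(1))(\log N)^{-\alpha_1}.\tag{8}$$

Consider a candidate with cap $u$ and data $y\in\mathbb R^n$ at time $N$. Let $\varphi$ be the standard normal density on $\mathbb R^n$, and let $d=(d_1,\ldots,d_n)$. With scalars subtracted coordinatewise, set
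$$f=\int_{[0,u]}\varphi(y-v)\,dF(v),\qquad f^+=\int_{(x,u]}\varphi(y-v)\,dF(v),$$
$$f^Q=f^++\int_{[0,x]}\varphi(y-v-d)\,dF(v).$$
Given the randomization, the likelihood of the run factors over candidates. If $i^*$ is the index of $\hat\theta_N$, then
$$\mathbb P(B,\ \Delta_N>x)=\mathbb E_{\mathbb Q}[1_Be^{-\Gamma}],\qquad \Gamma=\log\frac{f^Q_{i^*}}{f^+_{i^*}}+\sum_{i\ne i^*}\log\frac{f_i^Q}{f_i}.$$
It suffices to show that $\mathbb Q(\Gamma\le\alpha_1\ell)\to1$.

**Part VI: Bounding the likelihood ratio**

If $n\le n_0$, then $f^Q=f$. Otherwise, completing the square gives
$$\varphi(y-v-d)=e^\zeta\varphi(y-v-\bar d_n),\qquad\zeta=\langle d-\bar d_n,y\rangle-V_n/2 .$$
By A3 and $\beta<2$, every interval of length $\delta$ in $[0,3r]$ has $F$-mass at least $cr^\beta(\delta/r)^2-O(r^\beta/\log N)$. Since $(\delta/r)^2=1/(2\ell g^2)$, this exceeds $F(x)/\ell^2$ for large $N$.

For $v\in[0,x]$, put $z=v+\bar d_n$. Let $I$ be the closed interval of length $\delta$ that starts at $z$ and extends in the direction of the sample mean $\bar y$. For $z'\in I$, we have $(\bar y-z')^2\le(\bar y-z)^2+\delta^2$, and so $\varphi(y-z)\le2\varphi(y-z')$.

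If $I\subset[0,3r]$, averaging over $I$ gives $\varphi(y-z)\le2\ell^2f/F(x)$. Otherwise $I\supset[0,z]\ni v$, and $\varphi(y-z)\le2\varphi(y-v)$. Integrating over $v$ gives, for large $N$,
$$f^Q/f\le1+(2\ell^2+2)e^\zeta\le\ell^3e^{\zeta^+}.\tag{9}$$
If $n\ge n_1$, then $I\subset(x,3r]$ by (7), so (9) also holds with $f^+$ in place of $f$.

Let $\nu_i$ be the number of measurements of candidate $i$ by time $N$, and let $\epsilon_{il}$ be its standard normal noise terms under $\mathbb Q$. Put
$$S_i=\sum_{l\le\nu_i}\epsilon_{il},\qquad M_i=\sum_{l\le\nu_i}d_l\epsilon_{il},\qquad W_i=M_i-\bar d_{\nu_i}S_i .$$
Then $\zeta_i^+\le V_{\nu_i}/2+|W_i|$. Both $S_i$ and $M_i$ are terminal values of martingales. For any allocation of the measurements, therefore,
$$\mathbb E_{\mathbb Q}\sum_iS_i^2=N,\qquad\mathbb E_{\mathbb Q}\sum_iM_i^2\le r^2N,\qquad \mathbb E_{\mathbb Q}\sum_iW_i^2\le4r^2N.\tag{10}$$
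At most $N/n_0=\ell/g^4$ candidates have $\nu_i>n_0$. By the Cauchy–Schwarz inequality, the sum of their $|W_i|$ has mean $O(\ell/g)$. Their factors $\ell^3$ in (9) contribute at most $3\ell/g^3$ to $\Gamma$. By (7), $\sum_iV_{\nu_i}/2\le(\alpha_1^2+o(1))\ell$.

It remains to bound $f/f^+$ at the estimate when $\nu_{i^*}<n_1$. For $v\in[0,x]$ and $v'\in(r,2r]$, the inequality $\nu_{i^*}\bar y\ge S_{i^*}$ gives
$$\log\frac{\varphi(y-v)}{\varphi(y-v')}\le2n_1r^2+2r|S_{i^*}| .$$
Since $F(x)\le C[F(2r)-F(r)]$, we obtain $\log(f/f^+)\le C+4\ell/g+2r|S_{i^*}|$. By (10), the last term has mean $O(g\sqrt\ell)$.

Altogether, $\Gamma\le\alpha_1^2\ell+o(\ell)$ in $\mathbb Q$-probability. This proves (8).

**Part VII: Recurrence of large gaps**

Put $N_j=\lceil\exp(j^{1/\alpha_1})\rceil$. The ratio $N_{j-1}/N_j$ tends to zero faster than every power of $1/\log N_j$. Fix $j_0$, and let
$$E_j=\{\Delta_{N_j}>\alpha r_{N_j}\},\qquad B_j=\bigcap_{j_0\le i<j}E_i^c .$$
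For large $j$, the event $B_j$ has the form required in Part V with $N=N_j$. By (8),
$$\mathbb P(B_j\cap E_j)\ge(\mathbb P(B_j)-o(1))/j.\tag{11}$$
The events $B_j\cap E_j$ are disjoint and $\mathbb P(B_j)$ is nonincreasing. Divergence of the harmonic series forces $\mathbb P(B_j)\to0$. As $j_0$ is arbitrary, $E_j$ occurs infinitely often a.s. Letting $\alpha\uparrow1$ proves (ii). ∎

When $p\ge2\gamma$, the main cost is that of discarding poor candidates. The quantity (2) measures this cost exactly.

**Theorem 2 (Critical and high dimensions).** *Suppose A1–A3 hold, the noise is Gaussian, and $p\ge2\gamma$. Put $s_N=(aN\kappa_N)^{-1/\beta}$.*

*(i) Scale. If $p>2\gamma$, then $\kappa_N\to\kappa\in(0,1]$. If $p=2\gamma$, then*
$$\kappa_N\sim\frac1{2a\sigma^2\log N\log\log N},\qquad s_N\sim\sigma\sqrt{\frac{2\log N\log\log N}{N}} .$$

*(ii) Lower bounds. Every blind algorithm, even one that knows $L^*$, $F$, and $\sigma$, satisfies*
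$$\liminf_{N\to\infty}\mathbb P(\Delta_N>zs_N)\ge e^{-z^\beta}\quad(z>0),\qquad\limsup_{N\to\infty}\frac{\Delta_N}{s_N(\log\log N)^{1/\beta}}\ge1\quad\text{a.s.}$$

*(iii) Attainment. For Algorithm 2, $\mathbb P(\Delta_N>zs_N)\to e^{-z^\beta}$ for every $z>0$, and the limit superior in (ii) equals $1$ a.s.*

Thus one algorithm is asymptotically best at every quantile. For $p>2\gamma$, these are the noise-free laws [4], [12] with $N$ replaced by $\kappa N$. In the Gaussian model, the logarithm conjectured in [6] is therefore absent for $\beta>2$. For $\beta=2$ it is present, together with a further factor $\log\log N$.

Rule (3) is a truncated relative of the tests of power one [13]. The allocation of error probability across scales behind the critical factor also appears in [14], [15]. Testing one candidate at a time is known to be optimal in a search among two known types [16].

*Proof.* Rescale so that $\sigma=1$, which replaces $a$ by $a\sigma^\beta$. We repeatedly use the following standard bound for $n$ Gaussian measurements:
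$$\mathrm{TV}(\mathbb P_u,\mathbb P_v)\le|u-v|\sqrt n.\tag{12}$$
It extends to mixtures by coupling.

**Part I: Efficient rules**

Let $\beta>2$, and fix $\omega\in(1/2,1-1/\beta)$. Stop at the first $n$ with $\sum_{i\le n}y_i>C_0n^\omega$. For large $C_0$, a union bound shows that a point with gap zero is never stopped with probability at least $1/2$. Gaussian tails give $\mathbb E_uT\le C(1+u^{-1/(1-\omega)})$. This is $F$-integrable because $1/(1-\omega)<\beta$. Truncating at $m$ shows that $\kappa=\lim\kappa_m>0$.

Let $\beta=2$. Consider (3) with any $\hat L=o(m^{-1/2})$. Divide $[1,m]$ into $O(A\log m)$ geometric blocks of ratio $1+1/A$. By the exponential maximal inequality, a centered Gaussian walk crosses $\sqrt{2An}$ within a given block with probability at most $e^{1-A}$. The total is $o(1)$. By (12), points with gap $o(m^{-1/2})$ pass with probability $1-o(1)$.

For $u\ge m^{-1/2}$, the walk in (3) has drift $(1+o(1))u$. Fix $\eta>0$. For $n\ge2(1+\eta)A/u^2$, we have $\mathbb P_u(T>n)\le e^{-c_\eta u^2n}$. Hence $\mathbb E_uT\le1+(2+o(1))A/u^2$, uniformly in such $u$. Smaller gaps contribute at most $mF(m^{-1/2})=O(1)$ to $\mathbb E_FT$. Integration by parts gives $\int_{m^{-1/2}}^\infty u^{-2}dF\sim a\log m$, so
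$$\mathbb E_FT\le(2a+o(1))\log m\log\log m.\tag{13}$$

**Part II: No better rule at the critical dimension**

Let $\beta=2$ and $J=\log m$. For an $m$-rule, put $\pi(n)=\mathbb P_0(T>n)$ and $\pi=\mathbb P_0(T=m)$. If $\pi<J^{-3/2}$, its ratio in (2) is $o(1/(J\log J))$. We may therefore assume $\pi\ge J^{-3/2}$. All estimates below are uniform over such rules.

There are $(1+o(1))J/\log4$ integers $k$ with $J^5\le4^k\le m/J^2$. For each, set $n^-=\lfloor4^k/J^4\rfloor$ and $n^+=\lfloor4^kJ\rfloor$. Every integer lies in $O(\log J)$ of the windows $(n^-,n^+]$. Therefore
$$\sum_k\log\frac{\pi(n^-)}{\pi(n^+)}\le C\log J\,\log\frac1\pi=O(\log^2J).$$
For all but $o(J)$ values of $k$, it follows that
$$\pi(n^-)-\pi(n^+)\le\pi(n^-)J^{-1}\log^3J.\tag{14}$$

Take such a $k$, a gap $u\in(2^{-k-1},2^{-k}]$, and a fixed $\eta\in(0,1)$. Put $n_u=\lfloor2(1-\eta)u^{-2}\log J\rfloor$, which lies in $[n^-,n^+]$ for large $m$. Let $\mathbb P'$ give mean $0$ to the first $n^-$ measurements and mean $u$ to the rest. By (12), $\mathrm{TV}(\mathbb P',\mathbb P_u)\le J^{-2}$.

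Let $Z=d\mathbb P'/d\mathbb P_0$ on the first $n_u$ measurements. Under $\mathbb P'$, $\log Z$ is independent of $\{T>n^-\}$, with mean at most $(1-\eta)\log J$ and variance at most $2\log J$. Splitting according to whether $Z>J^{1-\eta/2}$ and using (14), we get
$$\mathbb P'(n^-<T\le n_u)\le o(1)\pi(n^-)+J^{1-\eta/2}[\pi(n^-)-\pi(n^+)]=o(1)\pi(n^-).$$
Hence $\mathbb P_u(T>n_u)\ge(1-o(1))\pi(n^-)-J^{-2}\ge(1-o(1))\pi$.

The integral of $u^{-2}dF$ over $(2^{-k-1},2^{-k}]$ tends to $2a\log2$. Summing over $k$ gives
$$\mathbb E_FT\ge(1-\eta-o(1))\,\pi\,2aJ\log J .$$
Together with Part I, this proves (i).

**Part III: A lower bound for every algorithm**

Put $\bar x_N=(2\ell_N)^{1/\beta}s_N$. Fix $z_0>0$, and let $z_0s_N\le x\le\bar x_N$. Call a candidate *good* if its gap is at most $x$. We show that, uniformly in $x$ and over algorithms that take at most $N$ measurements and name at most one candidate,
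$$\mathbb P(\text{no good candidate is named})\ge\exp\big(-(1+o(1))(x/s_N)^\beta\big).\tag{15}$$

Write $q=F(x)$, $J=\log N$, and $H=1/(qJ^3)$. Let $\mathbb P_{\rm g}$ and $\mathbb P_{\rm b}$ be the laws of a candidate's measurements given that it is good and not good, respectively. Let $\Lambda(n)$ be the likelihood ratio $d\mathbb P_{\rm g}/d\mathbb P_{\rm b}$ after $n$ measurements. We first claim that, uniformly over bounded stopping times $T\ge1$,
$$\mathbb P_{\rm g}(\Lambda(T)>H)\le(1+o(1))\kappa_N\mathbb E_{\rm b}T.\tag{16}$$

To see this, put $m=\lfloor x^{-2}J^{-10}\rfloor$, and let $\mathbb P_{\rm c}$ be the law given a gap in $(x,xJ^2]$. For large $N$, A2 gives $F(xJ^2)-q\ge2/H$. Thus $\mathbb P_{\rm b}\ge(2/H)\mathbb P_{\rm c}$ as measures. The event $G=\{\Lambda(T)>H,\ T<m\}$ therefore satisfies $\mathbb P_{\rm g}(G)\ge2\mathbb P_{\rm c}(G)$. By (12), these two probabilities differ by at most $J^{-3}$, so $\mathbb P_{\rm g}(G)\le2J^{-3}$.

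Also, by (12) and (2),
$$\mathbb P_{\rm g}(T\ge m)\le\mathbb P_0(T\ge m)+J^{-3}\le\kappa_m(\mathbb E_{\rm b}T+qm)+J^{-3}.$$
Here $qm\to0$. By (i), $\kappa_m\sim\kappa_N$ and $J^{-3}=o(\kappa_N)$. This proves (16).

Let $\mathbb Q$ now be the law of the run when every gap is drawn from $F$ conditioned on $(x,\infty)$. Let $\nu_i$ be the number of measurements of candidate $i$, let $\Lambda_i$ be its final likelihood ratio, and let $i^*$ be the index named, with $i^*=0$ if there is none. The left side of (15) equals
$$\mathbb E_{\mathbb Q}\prod_{i\le N}\big(1-q+q\Lambda_i1\{i\ne i^*\}\big).$$
Replace $\Lambda_i1\{i\ne i^*\}$ by the smaller $\Lambda_i'=\Lambda_i1\{i\ne i^*,\ \Lambda_i\le H\}$.

Given the randomization and the measurement sequences of all other candidates, $\nu_i$ is a bounded stopping time that is either identically zero or at least one. Hence $\mathbb E_{\mathbb Q}\Lambda_i=1$ and $\mathbb E_{\mathbb Q}(\Lambda_i')^2\le H$. By (16) and $\sum_i\nu_i\le N$,
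$$\sum_i(1-\mathbb E_{\mathbb Q}\Lambda'_i)\le\sum_i\mathbb E_{\mathbb Q}[\Lambda_i;\Lambda_i>H]+H\le(1+o(1))\kappa_NN+H .$$
Apply Jensen's inequality and $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. The logarithm of the probability in (15) is at least
$$-(1+o(1))q\kappa_NN-qH-2Nq^2H=-(1+o(1))(x/s_N)^\beta .$$
This proves (15) and the first assertion of (ii).

For the second assertion, fix $0<\alpha<1$ and $\alpha_1\in(\alpha^\beta,1)$. Repeat Part VII of the preceding proof with $x_N=\alpha\ell_N^{1/\beta}s_N$ in place of $\alpha r_N$. Condition on the randomization and on the first $N_{j-1}$ candidates together with all their noise terms. This determines $B_j$.

The probability that one of these candidates has gap at most $x_{N_j}$ is at most $N_{j-1}F(x_{N_j})\to0$. Outside that event, (15) applied to the remaining candidates bounds the conditional probability of $E_j$ below by $(\log N_j)^{-\alpha_1}$ for large $j$. Thus (11) holds again, and (ii) follows.

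**Part IV: Algorithm 2 chooses an efficient rule**

Return to the epoch notation of Section II-B, with $\ell=\ell_t$. For large $t$, the allowances for Steps 1 and 3 exceed $t/\sqrt J$.

Select has at most $J$ rounds. With conditional probability at least $1-J^{-2}$, every average in every round $i$ has error at most $2^{-i}$. Then the best point is never dropped, and a point worse than it by more than $2^{2-i}$ is dropped by round $i$.

Suppose the best gap in $S$ is at most $x$, where $x\ge\rho$. On the event just described, the returned gap is at most $x+2\rho$, and the returned average has modulus at most $x+\rho$. The cost is at most
$$C\log(2|S|J)\sum_{i\in S}\psi(X_i),\qquad\psi(u)=\begin{cases}\rho^{-2},&u\le2x,\\1+u^{-2},&u>2x.\end{cases}\tag{17}$$

We claim that, with conditional probability $1-O(J^{-3/2})$ given earlier epochs, Step 1 finishes and its rule satisfies
$$\mathbb E_FT\le\mu,\qquad\inf_{0\le u\le2\bar x_t}\mathbb P_u(T=m)\ge(1-o(1))\kappa_t\mu\tag{18}$$
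for some $\mu\le m$, with $\mu\sim2aJ\ell$ when $\beta=2$.

For $\beta=2$, use (17) with $x=\rho=J^3/\sqrt t$. One of the $\lceil t/J^4\rceil$ candidates has gap at most $x$, except with probability $e^{-cJ^2}$. Since $\int\psi\,dF=O(J)$, the bound (17) has mean $O(t/J^2)$. By Markov's inequality, it exceeds $t/\sqrt J$ with probability $O(J^{-3/2})$. Otherwise $|\hat L|\le2J^3/\sqrt t=o(m^{-1/2})$. Also $\bar x_t=o(m^{-1/2})$. Part I and (i) now give (18).

For $\beta>2$, use Gaussian tails, A2, and the Dvoretzky–Kiefer–Wolfowitz inequality. With probability $1-O(J^{-2})$:

- all averages in Step 1 have error at most $t^{-1/7}$;
- the smallest sampled gap is at most $t^{-1/(4\beta)}$;
- the empirical distribution function of the sampled gaps is uniformly within $t^{-1/7}$ of $F$.

Since $L$ is bounded, the fitted law is then within $O(t^{-1/7})$ of $F$ in Wasserstein-1 distance, and the fitted minimum is $O(t^{-c})$. By (12), $\mathbb P_u(T=m)$ and $\mathbb E_uT$ are $m^{3/2}$-Lipschitz in $u$, and $m=t^{o(1)}$. Thus the fitted numerator and denominator in (2) are within $o(1)$ of the true ones, uniformly in $T$. The same is true with any gap $u\le2\bar x_t$ in the numerator. Denominators are at least one and $\kappa>0$, so (18) holds with $\mu=\mathbb E_FT$.

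**Part V: Screening finds a good point**

Let $z_0s_t\le x\le\bar x_t$, and fix a small $\eta>0$. Consider an epoch starting in $[\eta t,t]$, with length $D'$ and with its own $m$ and $\mu$. Suppose its rule satisfies (18).

Put $n=\lfloor(1-\eta)D'/\mu\rfloor$. For large $t$, this respects the cap in Step 2. The screening times are independent and bounded by $m$. By Chernoff's bound, the first $n$ candidates are all screened, except with probability $e^{-c_\eta D'/m}=O(J^{-2})$. By (18), the probability that none of them both passes and has gap at most $x$ is at most $e^{-(1-2\eta)v}$, where $v=\kappa_tD'F(x)$.

Since $c/\ell\le v\le C$, adding the exceptional probability $O(J^{-3/2})$ leaves a bound of $e^{-(1-3\eta)v}$. The lengths of these epochs sum to at least $(1-2\eta)t$. Multiplying the conditional bounds and letting $\eta\downarrow0$ gives
$$\mathbb P\Big(\min_{i\in S}X_i>x\Big)\le\exp\big(-(1-o(1))(x/s_t)^\beta\big).\tag{19}$$

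**Part VI: Selection is affordable**

We bound (17) for Step 3, with $x=\bar x_t$. Each member of $S$ used $m$ measurements in its epoch, and the gaps of successive screened candidates are i.i.d.

For $\beta=2$ and large $t$, we have $|S|\le J^{10}$, and at most $Ct/J$ candidates have been screened. Gaps above $u_0=J^6/\sqrt t$ contribute $O(t/J^2)$ to the sum in (17). Over the first $Ct/J$ candidates in the screening sequence, the variables $\rho^2\psi(X_i)1\{X_i\le u_0\}$ are independent and lie in $[0,2]$. Their total mean is at most
$$\frac{Ct}{J}\big[F(2x)+\rho^2\log(u_0/x)\big]=O(\ell^2).$$
By Chernoff's bound, their sum is at most $\ell^3$, except with probability $O(J^{-2})$. Then (17) is $O(\ell^4t/J)$.

For $\beta>2$ and large $t$, we have $|S|\le te^{-\sqrt J/2}$. Gaps above $u_0=e^{-\sqrt J/8}$ contribute $O(te^{-\sqrt J/4})$ to the sum. At most $2t$ candidates have been screened, so the other gaps contribute a mean of at most
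$$2t\big[F(2x)\rho^{-2}+Cu_0^{\beta-2}\big]=O(\ell t/J^4).$$
By Markov's inequality, the sum is $O(t/J^{7/4})$, except with probability $O(J^{-2})$. Then (17) is $O(t/J^{3/4})$.

In both cases the bound is within the allowance. Combining this with (19),
$$\mathbb P(\Delta_{t_{j+1}}>x+2\rho)\le\exp\big(-(1-o(1))(x/s_t)^\beta\big)+O(J^{-2})\tag{20}$$
for $z_0s_t\le x\le\bar x_t$. Moreover, $\rho=o(s_t)$, $t_{j+1}/t_j\to1$, and the estimate changes only at the ends of epochs.

Taking $x=zs_t$ in (20) and using (ii) gives the limit law. Taking $x=\alpha\ell^{1/\beta}s_t$ with $1<\alpha<2^{1/\beta}$ makes (20) summable in $j$, because $J\ge j/\log j$. The Borel–Cantelli lemma, followed by $\alpha\downarrow1$, completes the proof of (iii). ∎

## IV. Photovoltaic Example

The model in [3] samples uniformly from the unit ball and has loss
$$L(\theta)=\min\{\|\theta-\theta^*\|^2,\ \tfrac14+\|\theta+\theta^*\|^2\},\qquad\|\theta^*\|=\tfrac12 .$$
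The noise is Gaussian with $\sigma=0.1$. Here $F(x)=x^{p/2}$ for $x<1/4$, so A1–A3 hold with $\gamma=2$ and $a=1$. Our algorithms achieve the following, and no blind algorithm improves on them.

For $p\le3$,
$$\limsup_{N\to\infty}\frac{\sqrt N\,\Delta_N}{\sqrt{\log\log N}\,\log\log\log N}=\frac{\sqrt2}{10}\quad\text{a.s.}$$

For $p=4$,
$$\mathbb P\Big(\Delta_N>z\sqrt{\tfrac{\log N\log\log N}{N}}\Big)\to e^{-50z^2},\qquad\limsup_{N\to\infty}\frac{\sqrt N\,\Delta_N}{\sqrt{\log N}\,\log\log N}=\frac{\sqrt2}{10}\quad\text{a.s.}$$

For $p\ge5$, with $\kappa$ depending on $p$,
$$\mathbb P\big((\kappa N)^{2/p}\Delta_N>z\big)\to e^{-z^{p/2}} .$$

At $p=6$, for instance, the optimal gap has order $N^{-1/3}$, compared with $N^{-1/6}$ for the algorithm of [3]. Since $\|\hat\theta_N-\theta^*\|^2=\Delta_N$ whenever $\Delta_N<1/4$, square roots give the exact laws for the distance to the minimizer.

## V. Conclusions

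We have determined the best almost sure rate of noisy blind random search in all three regimes, and the best limiting distribution at and above the critical dimension. In high dimensions, noise costs exactly a constant factor in measurements. In low dimensions, the almost sure error of the best search exceeds that of estimating a single mean by exactly the factor $\log\log\log N$.

The lower bounds are proved for Gaussian noise and do not apply to methods that use the coordinates of the candidates. The algorithms are designed for the limit $N\to\infty$, and we make no claim about their performance at practical budgets. Sharp lower bounds for other noise distributions, and the attainable limit laws of $\sqrt N\,\Delta_N$ in low dimensions, are left for future work.

## References

[1] J. C. Spall, *Introduction to Stochastic Search and Optimization*. Wiley, 2003.

[2] Z. Zhou and X. Jiang, "Blind random search with noisy loss measurements: Averaging, thresholding, and almost sure convergence," arXiv:2609.04636, 2026.

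[3] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: Almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

[4] C. C. Y. Dórea, "Limiting distribution for random optimization methods," *SIAM J. Control Optim.*, vol. 24, 1986.

[5] Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," *ACM Trans. Model. Comput. Simul.*, vol. 23, 2013.

[6] A. Carpentier and M. Valko, "Simple regret for infinitely many armed bandits," in *Proc. ICML*, 2015.

[7] Y. Zhao, C. J. Stephens, C. Szepesvári, and K.-S. Jun, "Revisiting simple regret: Fast rates for returning a good arm," in *Proc. ICML*, 2023.

[8] E. Pilliat, "Adaptive algorithms for infinitely many-armed bandits: A unified framework," arXiv:2510.27319, 2025.

[9] X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

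[10] O. Grossman and D. Moshkovitz, "Amplification and derandomization without slowdown," in *Proc. FOCS*, 2016.

[11] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[12] H. Robbins and D. Siegmund, "On the law of the iterated logarithm for maxima and minima," in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 3, 1972.

[13] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[14] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[15] L. Chen, J. Li, and M. Qiao, "Towards instance optimal bounds for best arm identification," in *Proc. COLT*, 2017.

[16] K. Chandrasekaran and R. Karp, "Finding a most biased coin with fewest flips," in *Proc. COLT*, 2014.
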